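# Optimal Query Complexity of Distributionally Robust Optimization over Arbitrary Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) minimizes the worst reweighting of $N$ training losses within an ambiguity set. For convex Lipschitz losses, $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$ subgradient queries suffice when the set is the simplex, a mixture of groups, or an $f$-divergence ball. Whether this holds for an arbitrary set has remained open. We show that it does, in any norm with a strongly convex mirror map. For smooth losses, the same algorithm uses $\tilde O(N\epsilon^{-1/3}+\sqrt{N/\epsilon})$ queries, which improves the known bounds even for group DRO and the maximum loss. Up to logarithms, our guarantee matches the known Euclidean lower bound for the maximum loss at every combination of Lipschitz constant, smoothness and accuracy.

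## 1 INTRODUCTION

A model with a small average loss can perform poorly on a subpopulation or after a shift in the data. DRO guards against this by letting an adversary reweight the examples. For convex losses $\ell=(\ell_1,\dots,\ell_N)$, a set $\mathcal P$ of probability vectors, and an optional convex penalty $\psi$, it solves

$$\min_{x\in X}F(x),\qquad F(x)=\max_{p\in\mathcal P}\ \langle p,\ell(x)\rangle-\psi(p).\tag{1}$$

A *query* returns the value and a subgradient of one loss at one point. Let $G$ and $L$ be the Lipschitz and smoothness constants of the losses, $R$ the initial distance to a solution, and $\epsilon$ the target accuracy. Write

$$\chi=GR/\epsilon,\qquad \kappa=LR^2/\epsilon .$$

Methods that apply to every $\mathcal P$ use $N\chi^2$ queries, or $N\sqrt\kappa$ for smooth losses. Faster methods exist for particular sets (Table 1), but they rely on explicit formulas for the adversary's weights. Carmon and Hausler (2022) left open whether their guarantees extend to an arbitrary subset of the simplex. For smooth losses, the upper and lower bounds also differ in the special cases.

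**Table 1.** Queries needed to solve (1), without logarithmic factors.

| Source | Ambiguity set | Lipschitz losses | Smooth losses |
|---|---|---|---|
| Subgradient method; Lan and Zhang (2023) | arbitrary | $N\chi^2$ | $N\sqrt\kappa$ |
| Carmon et al. (2021); Asi et al. (2021) | simplex | $N\chi^{2/3}+\chi^2$ | $N\chi^{2/3}+\sqrt N(\chi+\sqrt\kappa)$ |
| Carmon et al. (2024) | simplex | | $N\kappa^{1/3}+\chi^2$ |
| Carmon and Hausler (2022) | $f$-divergence | $N\chi^{2/3}+\chi^2$ | $N\chi^{2/3}+\sqrt N(\chi+\sqrt\kappa)$ |
| Carmon and Hausler (2022) | groups | $N\chi^{2/3}+\chi^2$ | $N\chi^{2/3}+N^{3/4}(\chi+\sqrt\kappa)$ |
| **Theorem 1** | **arbitrary** | $N\chi^{2/3}+\chi^2$ | $N\kappa^{1/3}+\sqrt{N\kappa}$ |

This paper closes both gaps.

- **Arbitrary ambiguity sets.** One algorithm attains the last row of Table 1 for every $\mathcal P$ and $\psi$ (Theorem 1). Its output is always $\epsilon$-optimal, and only its cost is random.
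- **Optimality.** The bound matches the lower bound of Carmon et al. (2021) for all values of $N$, $\chi$ and $\kappa$ (Corollary 3). Up to logarithms, no ambiguity set needs more queries than the full simplex.
- **Better bounds for standard problems.** For group DRO with smooth losses, $N^{3/4}$ becomes $\sqrt N$ and the dependence on $G$ disappears. For the maximum loss with $G=L=R=1$ and $N=1/\epsilon$, the bound falls from $\epsilon^{-3/2}$ to $\epsilon^{-4/3}$.

## 2 RELATED WORK

**Ball Acceleration.** Building on Monteiro and Svaiter (2013), Carmon et al. (2020) reduced convex minimization to a sequence of problems in small balls. Carmon et al. (2021), Asi et al. (2021) and Carmon and Hausler (2022) applied this reduction to DRO, and they are the closest works to ours. Manoj and Patel (2026) use ball oracles for robust linear regression. Our outer loop is a version of that of Carmon et al. (2024), which damps the momentum as in Carmon et al. (2022). We supply it with affine minorants, as in accelerated bundle methods (Lan, 2015).

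**Dual Coordinate Ascent.** SDCA (Shalev-Shwartz and Zhang, 2013) and MISO (Mairal, 2015) store one lower model per example and update one model at a time. Our example step is of this kind, with the importance sampling of Zhao and Zhang (2015). Our weight step is a generalized conditional gradient step (Bach, 2015). Mehta et al. (2024) give a variance-reduced method for general ambiguity sets, with a linear rate that depends on the strong convexity of $\psi$.

**Stability of the Weights.** We smooth the adversary with entropy (Nesterov, 2005). In the earlier ball methods, each smoothed weight changes by at most a constant factor inside a ball. This is false for general $\mathcal P$. Our main observation is that a one-sided substitute holds for every convex set (Lemma 5), by the Pythagorean inequality of Csiszár (1975). The substitute is enough for an algorithm that only underestimates the losses.

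## 3 PRELIMINARIES

**Notations.** The set $X\subset\mathbb R^d$ is compact and convex, and $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$. We fix a mirror map that is continuously differentiable near $X$ and 1-strongly convex on $X$. Its Bregman divergence satisfies $V_z(u)\ge\frac12\|u-z\|^2$. We are given $x_0\in X$ with $V_{x_0}(x^*)\le R^2/2$ for a minimizer $x^*$, and we write $F^*=F(x^*)$. The *Euclidean setting* is $V_z(u)=\frac12\|u-z\|_2^2$.

**The Adversary.** The set $\mathcal P$ is nonempty, closed and convex, and $\psi$ is convex and continuous on it. Both are known to the algorithm. When $\psi=0$, any subset of the simplex can be replaced by its closed convex hull. We fix a probability vector $p^0$ with positive entries and a number

$$K\ge\max_{p\in\mathcal P}\mathrm{KL}(p\|p^0).$$

Taking $p^0$ uniform shows that $K=\log N$ is always valid.

**Assumption 1.** Each $\ell_j$ is convex on $X$, and the subgradients returned on $X$ have dual norm at most $G$.

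**Assumption 2.** Each $\ell_j$ is convex and differentiable on $\mathbb R^d$, and $\|\nabla\ell_j(x)-\nabla\ell_j(y)\|_*\le L\|x-y\|$ for all $x,y$.

Assumption 2 is optional. Without it we set $L=\kappa=\infty$ and drop the terms containing them from all minima.

## 4 RANDOMIZED MINORANT ASCENT (RMA)

**Parameters.** Let $T=\lceil\max\{1,T_1,T_2\}\rceil$, where

$$T_1=\min\{(96K\chi)^{2/3},(32K\kappa)^{1/3}\},\qquad T_2=\begin{cases}\sqrt{\kappa/N}&\text{if }\sqrt{N\kappa}<\chi^2,\\0&\text{otherwise.}\end{cases}$$

Set

$$\bar A=\frac{2R^2}{\epsilon},\qquad \rho^2=\frac{R^2}{T},\qquad \delta=\frac{\rho^2}{4},\qquad \bar G=\frac{6\bar AG}{T},\qquad \bar L=\frac{4\bar AL}{T^2},$$

$$\beta=\min\{4\bar G\rho,\ 2\bar L\rho^2\},\qquad \nu=\min\{40\bar G^2/\delta,\ 2\bar L\}.$$

**Accelerated RMA (A-RMA).** The outer loop poses a smoothed problem in a small ball. If the ball constraint binds, its multiplier shortens the step.

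> **Algorithm 1: A-RMA**
>
> Start with $A=0$ and $x=z=x_0$. While $A<\bar A$:
>
> 1. Let $a>0$ solve $T^2a^2=4\bar A(A+a)$.
> 2. Define $g_j(w)=(A+a)\,\ell_j\big(\frac{Ax+aw}{A+a}\big)$ for each $j$.
> 3. Define $\Omega(p)=(A+a)\psi(p)+\beta\,\mathrm{KL}(p\|p^0)$ and $Z=\{w\in X:V_z(w)\le\rho^2/2\}$.
> 4. Run Algorithm 2 to obtain $(u,c)$.
> 5. Set $x\leftarrow\frac{Ax+(a/c)u}{A+a/c}$, then $A\leftarrow A+a/c$ and $z\leftarrow u$.
>
> Return $x$.

**RMA.** Fix one outer iteration. For $y\in\mathbb R^N$, let

$$\Psi(y)=\max_{p\in\mathcal P}\ \langle p,y\rangle-\Omega(p).$$

The unique maximizer $q(y)$ is the *best response* to $y$. The *tangent* of $g_j$ at a point is the affine function given by its value and subgradient there. It costs one query.

The state of RMA consists of weights $p\in\mathcal P$ and affine functions $m=(m_1,\dots,m_N)$. The following quantities always refer to the current state:

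$$b(w)=\langle p,m(w)\rangle-\Omega(p),\qquad u=\arg\min_{w\in Z}\{b(w)+V_z(w)\},$$

$$s=\Psi(m(u))-b(u),\qquad \mathrm{gap}=\Psi(g(u))-b(u).$$

Computing $u$ and $s$ takes no queries, and computing the gap takes $N$. Since $V_z(z)=0<\rho^2/2$, Slater's condition provides a multiplier $c\ge1$ such that

$$u=\arg\min_{w\in X}\{b(w)+cV_z(w)\},\qquad c>1\ \Rightarrow\ V_z(u)=\rho^2/2.\tag{2}$$

We call the computation of $(u,c)$ from $\nabla b$ a *mirror step*.

> **Algorithm 2: RMA**
>
> 1. Let each $m_j$ be the tangent of $g_j$ at $z$. Set $p=q(g(z))$, $\omega_0=1+2\bar G^2/\beta$ and $W=\omega_0+N+\nu+1$.
> 2. While $s>\beta$, take the weight step below.
> 3. Repeatedly choose one of the following actions, where $\omega_j=1+\nu p_j$.
>    - *Weight step*, with probability $\omega_0/W$: set $p\leftarrow p+(q(m(u))-p)/\omega_0$.
>    - *Example step* $j$, with probability $\omega_j/W$: set $m_j\leftarrow m_j+(t_j-m_j)/\omega_j$, where $t_j$ is the tangent of $g_j$ at $u$.
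>    - *Test*, with probability $1/W$: if $\mathrm{gap}\le\delta$, return $(u,c)$.

Our main results follow. Their proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, A-RMA terminates almost surely and its output satisfies $F(x)-F^*\le\epsilon$. Its expected number of queries is at most*

$$C\Big[N+N\min\{(K\chi)^{2/3},(K\kappa)^{1/3}\}+\min\{\chi^2,\sqrt{N\kappa}\}\Big]\log\big(2+\min\{\chi,\kappa\}\big),$$

*where $C$ is a universal constant and $\kappa=\infty$ unless Assumption 2 holds.*

**Theorem 2.** *Take $L=\infty$, $\chi\ge1$ and $K\le\log N$. In expectation, A-RMA uses $\tilde O(\chi^{4/3})$ best responses and evaluations of $\psi$, $\tilde O(N\chi^{2/3}+\chi^2)$ mirror steps, and $\tilde O(Nd\chi^{4/3}+d\chi^2)$ further arithmetic operations.*

In comparison, the subgradient method uses $O(\chi^2)$ maximizations over $\mathcal P$ and $O(Nd\chi^2)$ arithmetic operations.

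**Optimality.** We use the following lower bound of Carmon et al. (2021). Suppose that $\min\{\chi,\kappa\}$ exceeds a universal constant and that $d$ is large enough. Consider minimizing the maximum of $N$ convex, $G$-Lipschitz, $L$-smooth functions over a Euclidean ball of radius $R$. Every randomized algorithm that reaches accuracy $\epsilon$ with probability $2/3$ needs

$$\Omega\big(N\min\{\chi^{2/3},\kappa^{1/3}\}+\min\{\chi^2,\sqrt{N\kappa}\}\big)\tag{3}$$

queries on some instance.

**Corollary 3.** *In this Euclidean regime, the worst-case query complexity of (1) over all ambiguity sets equals the expression in (3), up to logarithmic factors. For $N\ge3$ and $0<K\le\log N$, the term of Theorem 1 containing $K$ is also necessary up to logarithmic factors, whenever $K\min\{\chi,\kappa\}/\log(2N)$ exceeds a universal constant.*

**Corollary 4.** *In the Euclidean setting, let Assumptions 1 and 2 hold. Suppose that $F(x)-F^*\ge\frac\mu2\,\mathrm{dist}(x,\arg\min_XF)^2$ on $X$ and that $F(x_0)-F^*\le\epsilon_0$. For $\epsilon\le\epsilon_0/2$, restarted A-RMA reaches accuracy $\epsilon$ with an expected number of queries of*

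$$O\Big(\big[N+N(KL/\mu)^{1/3}+\sqrt{NL/\mu}\big]\log(2+L/\mu)\log(\epsilon_0/\epsilon)\Big).$$

### 4.1 Applying RMA to Robust Learning

**Groups.** Let $\mathcal P$ be the convex hull of $M$ group distributions, which may overlap. Discard the examples that belong to no group, and let $p^0$ be the average of the distributions. Every $p\in\mathcal P$ satisfies $p\le Mp^0$, so $K=\log M$ is valid. For $M=1$, Theorem 1 gives $\tilde O(N+\sqrt{N\kappa})$, the optimal rate for smooth finite sums (Woodworth and Srebro, 2016).

**Other Sets.** Theorem 1 also covers transport balls supported on the sample, moment constraints, spectral risk measures, and intersections of these. Assumption 1 allows each loss to be a maximum of convex losses over input perturbations, given an oracle for that maximum.

**Unstable Weights.** Even a segment can lack the stability used by earlier methods. For small $\eta>0$, take

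$$\mathcal P=\{(\eta t,\ \tfrac12-(1+\eta)t,\ \tfrac12+t):0\le t\le\tfrac18\},$$

with $\psi=0$ and $p^0$ uniform. As $\eta\to0$, the best response has $t\to0$ at $y=(0,0,-\beta)$ and $t\to\frac18$ at $y=(0,0,\beta)$. A change of $2\beta$ in one loss therefore changes the first weight by an unbounded factor.

## 5 LIMITATIONS OF THE RESULTS

### 5.1 Assumptions and Optimality

Assumption 2 requires every loss to be smooth, so we claim no improvement under mean-square smoothness alone. Corollary 3 concerns the worst ambiguity set in the Euclidean setting. Particular sets can be easier. For example, CVaR with bounded losses admits bounds independent of $N$ (Levy et al., 2020). We do not determine the complexity of each individual set.

### 5.2 Arithmetic Cost

A weight step makes no queries, but it multiplies by an $N\times d$ matrix. Specialized methods may therefore run faster when gradients are cheap. We do not claim that Theorem 2 is optimal.

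### 5.3 Storage

RMA keeps one affine function per example, which takes $O(Nd)$ numbers. We do not know whether the same query bound is attainable with $O(N+d)$ memory.

## 6 CONCLUSION

Up to logarithms, convex DRO over any ambiguity set needs no more queries than minimizing the maximum loss. The proof stores a lower model of each loss and improves the models and the weights on one dual objective. Together with the known lower bound, this determines the worst-case query complexity for both Lipschitz and smooth losses.

## A DEFERRED PROOFS

### A.1 A one-sided stability inequality

**Lemma 5.** *Let $y\in\mathbb R^N$, $q=q(y)$ and $p\in\mathcal P$, and put $s=\Psi(y)-\langle p,y\rangle+\Omega(p)$. Then*

$$s\ge\beta\,\mathrm{KL}(p\|q).\tag{4}$$

*Moreover, for every $e\in[0,\beta]^N$,*

$$\Psi(y+e)-\langle p,y\rangle+\Omega(p)\le5\big(s+\langle p,e\rangle\big).\tag{5}$$

*Proof.* Write $f=\langle\cdot,y\rangle-\Omega$ and $p_t=(1-t)q+tp$ for $t\in(0,1)$. Expanding the logarithms gives

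$$(1-t)\mathrm{KL}(q\|p^0)+t\,\mathrm{KL}(p\|p^0)=\mathrm{KL}(p_t\|p^0)+(1-t)\mathrm{KL}(q\|p_t)+t\,\mathrm{KL}(p\|p_t).$$

Since $p_t\in\mathcal P$ and $\psi$ is convex,

$$f(q)\ge f(p_t)\ge(1-t)f(q)+tf(p)+t\beta\,\mathrm{KL}(p\|p_t).$$

Hence $s\ge\beta\,\mathrm{KL}(p\|p_t)$. Letting $t\to0$ and using lower semicontinuity proves (4).

Now apply (4) to every $p'\in\mathcal P$. The Gibbs variational formula and the bound $\exp(t)\le1+2t$ on $[0,1]$ give

$$\Psi(y+e)-\Psi(y)\le\sup_{p'}\{\langle p',e\rangle-\beta\,\mathrm{KL}(p'\|q)\}\le\beta\log\sum_jq_j\exp(e_j/\beta)\le2\langle q,e\rangle .$$

We have $q_j\le2p_j+2(\sqrt{p_j}-\sqrt{q_j})^2$ and $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\le\mathrm{KL}(p\|q)$. Since $0\le e_j\le\beta$, inequality (4) yields $\langle q,e\rangle\le2\langle p,e\rangle+2s$. The left side of (5) is therefore at most $s+2\langle q,e\rangle\le5s+4\langle p,e\rangle$. ∎

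### A.2 Analysis of RMA

Fix one outer iteration. For the current state, define

$$D=b(u)+V_z(u),\qquad e=g(u)-m(u).$$

**Lemma 6.** *At all times, $m_j\le g_j$ on $X$, $\|\nabla m_j\|_*\le\bar G$ and $0\le e_j\le\beta$. The tangent $t_j$ of $g_j$ at $u$ satisfies*

$$\|\nabla t_j-\nabla m_j\|_*^2\le\nu\,(e_j+\delta/10).\tag{6}$$

*Proof.* Put $\theta=4\bar A/T^2$, so that $a^2=\theta(A+a)$. Since $A<\bar A$, we have $a\le\theta+\sqrt{\theta A}\le6\bar A/T$. The subgradients of $g_j$ thus have dual norm at most $aG\le\bar G$. Under Assumption 2, $g_j$ is smooth with constant $La^2/(A+a)=\bar L$.

Each $m_j$ is a convex combination of tangents at points of $Z$, which proves the first two claims. The set $Z$ has diameter at most $2\rho$. On $Z$, each such tangent therefore underestimates $g_j$ by at most $4\bar G\rho$, and by at most $2\bar L\rho^2$ under Assumption 2. Hence $0\le e_j\le\beta$.

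If $\nu=40\bar G^2/\delta$, the left side of (6) is at most $4\bar G^2=\nu\delta/10$. Otherwise $\nu=2\bar L$, and $g_j-m_j$ is nonnegative and $\bar L$-smooth on $\mathbb R^d$. For every $h\in\mathbb R^d$,

$$0\le e_j+\langle\nabla t_j-\nabla m_j,h\rangle+\tfrac{\bar L}2\|h\|^2.$$

Minimizing over $h$ gives $\|\nabla t_j-\nabla m_j\|_*^2\le2\bar Le_j$. ∎

**Lemma 7 (One inner iteration).** *Let $D^+$ be the value of $D$ after one action in line 3 of Algorithm 2. Conditionally on the current state,*

$$\mathbb E[D^+-D]\ge\frac{\mathrm{gap}-\delta/2}{10W}.$$

*Proof.* The function $b+V_z$ is 1-strongly convex and is minimized over $Z$ at $u$. Every affine function $h$ thus satisfies

$$\min_Z\,(b+V_z+h)\ge D+h(u)-\tfrac12\|\nabla h\|_*^2.\tag{7}$$

Example step $j$ adds $h=p_j(t_j-m_j)/\omega_j$ to $b$. By (6), (7) and $\nu p_j\le\omega_j$,

$$D^+-D\ge\frac{p_j}{\omega_j}\Big[e_j-\frac{\nu p_j}{2\omega_j}\Big(e_j+\frac\delta{10}\Big)\Big]\ge\frac{p_j}{2\omega_j}\Big(e_j-\frac\delta{10}\Big).\tag{8}$$

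For a weight step, put $q=q(m(u))$. Since $\Omega$ is convex, the new $b$ is at least $b+h$, where

$$h=\big[\langle q-p,m(\cdot)\rangle+\Omega(p)-\Omega(q)\big]/\omega_0.$$

Here $h(u)=s/\omega_0$. Pinsker's inequality and (4) give

$$\|\nabla h\|_*^2\le\frac{\bar G^2\|q-p\|_1^2}{\omega_0^2}\le\frac{2\bar G^2s}{\beta\omega_0^2}\le\frac s{\omega_0}.$$

By (7), a weight step therefore satisfies

$$D^+-D\ge\frac{s}{2\omega_0}.\tag{9}$$

A test leaves $D$ unchanged. Averaging (8) and (9) with the probabilities of the actions yields

$$\mathbb E[D^+-D]\ge\frac{s+\langle p,e\rangle-\delta/10}{2W}.$$

Finally, (5) with $y=m(u)$ gives $s+\langle p,e\rangle\ge\mathrm{gap}/5$. ∎

**Lemma 8.** *Let $\Lambda=1+\log(1+2\beta/\delta)$. Line 2 of Algorithm 2 takes at most $2\omega_0\bar G\rho/\beta$ steps. In expectation, line 3 makes at most $40\Lambda(N+\nu)$ example steps, $40\Lambda\omega_0$ weight steps and $40\Lambda$ tests.*

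*Proof.* Define

$$E=\min_{w\in Z}\{\Psi(g(w))+V_z(w)\}-D.$$

Since $m\le g$, we have $b\le\Psi\circ g$, so $E\ge0$. Taking $w=u$ shows that $E\le\mathrm{gap}$.

Initially $b(z)=\Psi(g(z))$ and $D\ge b(z)-\bar G\rho$, so $E\le\bar G\rho$. By (9), each step of line 2 lowers $E$ by more than $\beta/(2\omega_0)$. This proves the first claim. When line 2 ends, $E\le\mathrm{gap}\le s+\|e\|_\infty\le2\beta$.

During line 3, let $Y=1+\log(1+E/\delta)$, and set $Y=0$ once the algorithm has returned. Initially $Y\le\Lambda$. By concavity, one action changes the logarithm by at most $-(D^+-D)/(\delta+E)$. There are two cases.

- If $\mathrm{gap}>\delta$, Lemma 7 gives $\mathbb E[D^+-D]\ge\mathrm{gap}/(20W)$, while $\delta+E\le2\,\mathrm{gap}$. So $Y$ falls by at least $1/(40W)$ in expectation.
- If $\mathrm{gap}\le\delta$, Lemma 7 shows that the logarithm rises by at most $1/(20W)$ in expectation. With probability $1/W$ the algorithm returns, which lowers $Y$ by at least 1. Again $Y$ falls by at least $1/(40W)$ in expectation.

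Since $Y\ge0$, the expected number of actions is at most $40W\Lambda$. In every state, the three types of action have probabilities $(N+\nu)/W$, $\omega_0/W$ and $1/W$. Multiplying gives the remaining claims. ∎

### A.3 One outer iteration

Write $\mathcal L(x,p)=\langle p,\ell(x)\rangle-\psi(p)$, and define

$$\Phi(A,x)=\max_{p\in\mathcal P}\{A\mathcal L(x,p)-\beta\,\mathrm{KL}(p\|p^0)\},\qquad U=\Phi(A,x)-AF^*+V_z(x^*).$$

**Lemma 9.** *One iteration of Algorithm 1 increases $U$ by at most $\delta-V_z(u)$.*

*Proof.* Let $b$ and $p$ belong to the final state of RMA, and put $\tilde x=(Ax+au)/(A+a)$. The successful test gives

$$\Phi(A+a,\tilde x)=\Psi(g(u))\le b(u)+\delta.$$

The three-point inequality for (2) gives

$$b(u)\le b(x^*)+c\,[V_z(x^*)-V_u(x^*)-V_z(u)].$$

The inequality $m\le g$ holds on all of $X$, and $g(x^*)\le A\ell(x)+a\ell(x^*)$ by convexity. Hence

$$b(x^*)\le A\mathcal L(x,p)+a\mathcal L(x^*,p)-\beta\,\mathrm{KL}(p\|p^0)\le\Phi(A,x)+aF^*.$$

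The updated pair $(A',x')$ satisfies

$$A'=(1-\tfrac1c)A+\tfrac1c(A+a),\qquad A'x'=(1-\tfrac1c)Ax+\tfrac1c(A+a)\tilde x.$$

Convexity of the losses, followed by the three inequalities above, now yields

$$\begin{aligned}\Phi(A',x')&\le(1-\tfrac1c)\Phi(A,x)+\tfrac1c\Phi(A+a,\tilde x)\\&\le\Phi(A,x)+\tfrac acF^*+\tfrac\delta c+V_z(x^*)-V_u(x^*)-V_z(u).\end{aligned}$$

Since $A'-A=a/c$ and $c\ge1$, the claim follows. ∎

### A.4 Proof of Theorem 1

Substituting the parameters gives

$$\beta=R^2\min\Big\{\frac{48\chi}{T^{3/2}},\frac{16\kappa}{T^3}\Big\},\qquad T\nu=\min\Big\{23040\chi^2,\frac{16\kappa}T\Big\},\qquad \frac\beta\delta\le192\min\{\chi,\kappa\}.\tag{10}$$

Since $T\ge T_1$, we have $\beta K\le R^2/2$. At all times, therefore,

$$U\ge A(F(x)-F^*)-R^2/2\ge-R^2/2.\tag{11}$$

Initially $U\le R^2/2$, because $\Phi(0,x_0)\le0$.

*Number of iterations.* Call an outer iteration *full* if $c=1$ and *damped* otherwise. A full iteration raises $\sqrt A$ by

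$$\sqrt{A+a}-\sqrt A\ge\frac a{2\sqrt{A+a}}=\frac{\sqrt{\bar A}}T.$$

As $A$ never decreases, there are at most $T$ full iterations. By Lemma 9, together they raise $U$ by at most $T\delta=R^2/4$.

In a damped iteration, (2) gives $V_z(u)=\rho^2/2=2\delta$, so $U$ falls by at least $\delta$. By (11), there are at most $(R^2+R^2/4)/\delta=5T$ damped iterations. Algorithm 1 thus calls RMA at most $6T$ times. Each call terminates almost surely by Lemma 8.

*Accuracy.* At termination, $U\le3R^2/4$ and $A\ge2R^2/\epsilon$. Inequality (11) gives $F(x)-F^*\le5R^2/(4A)\le\epsilon$.

*Queries.* The initialization of RMA and each test cost $N$ queries. An example step costs one query, and a weight step costs none. Applying Lemma 8 conditionally to each call bounds the expected total by

$$6T\,[N+40\Lambda(2N+\nu)]=O\big(\Lambda(NT+T\nu)\big).$$

By (10), $\Lambda=O(\log(2+\min\{\chi,\kappa\}))$. If $\chi^2\le\sqrt{N\kappa}$, then $T_2=0$ and $T\nu=O(\chi^2)$. Otherwise $NT_2=\sqrt{N\kappa}$ and $T\nu\le16\kappa/T_2=16\sqrt{N\kappa}$. In both cases,

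$$NT+T\nu=O\big(N+NT_1+\min\{\chi^2,\sqrt{N\kappa}\}\big).\qquad∎$$

### A.5 Proof of Theorem 2

When $L=\infty$, we have $\beta=4\bar G\rho$, $\omega_0=1+6\chi/\sqrt T$ and $T=\tilde O(\chi^{2/3})$. By Lemma 8, the expected total number of initializations, weight steps and tests is

$$O(T\Lambda\omega_0)=\tilde O(T+\chi\sqrt T)=\tilde O(\chi^{4/3}).$$

Each of these uses $O(1)$ best responses, evaluations of $\psi$ and mirror steps. It also uses $O(Nd)$ arithmetic operations, which covers recomputing $\nabla b=\sum_jp_j\nabla m_j$ and the cumulative sampling probabilities.

The expected number of example steps is $\tilde O(N\chi^{2/3}+\chi^2)$. An example step leaves $p$ unchanged. It therefore needs one mirror step, $O(d)$ operations to update $m_j$ and $\nabla b$, and $O(\log(2N))$ operations to sample. Summing these costs proves the theorem. ∎

### A.6 Corollaries 3 and 4

*Proof of Corollary 3.* Theorem 1 with $K=\log N$, together with Markov's inequality, gives the upper bound. The lower bound is (3), with $\mathcal P$ the full simplex and $\psi=0$.

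For the second claim, put $\gamma=K/\log(2N)<1$. Let $\mathcal P$ consist of the vectors $(\gamma q,1-\gamma)$, where $q$ ranges over the probability vectors of length $N-1$. Let $p^0$ correspond to uniform $q$. Then $\mathrm{KL}(p\|p^0)\le\gamma\log(N-1)\le K$ on $\mathcal P$.

With $\ell_N=0$ and $\psi=0$, the objective is $F=\gamma\max_{j<N}\ell_j$. Applying (3) at accuracy $\epsilon/\gamma$ shows that $\Omega(N\min\{(\gamma\chi)^{2/3},(\gamma\kappa)^{1/3}\})$ queries are necessary. ∎

*Proof of Corollary 4.* If the current point has error at most $\epsilon_k$, its squared distance to the nearest minimizer is at most $R^2=2\epsilon_k/\mu$. Run A-RMA from this point with target accuracy $\epsilon_k/2$, so that $\kappa=4L/\mu$. Applying Theorem 1 to $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ successive runs proves the bound. ∎
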